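# Quantile regression and its multiplier bootstrap: an elementary proof of the non-asymptotic theory

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the concentration bound and Bahadur representation of Pan & Zhou (2021) for quantile regression under random design. Both follow at once from Bernstein's inequality at finitely many fixed points and one use of the subgradient inequality. No preliminary rate, restricted strong convexity or uniform bound on the subgradient process is needed. Because the argument allows random weights, it also covers the multiplier bootstrap. All six theorems of Pan & Zhou are recovered at full strength, under weaker conditions and with a smaller Bahadur remainder.

*Keywords:* quantile regression; multiplier bootstrap; Bahadur representation; convexity; Bernstein's inequality.

## 1. Introduction

### 1.1 *Quantile regression*

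Inference for the quantile regression estimator of Koenker & Bassett (1978) rests on its Bahadur representation, which approximates the estimation error by an average of independent vectors. Representations in which the dimension $d$ grows with the sample size $n$ were obtained by Welsh (1989), He & Shao (2000) and Belloni *et al.* (2019), among others. For sub-Gaussian random designs, Pan & Zhou (2021) proved a concentration bound and a Bahadur representation with failure probability of order $e^{-t}$, valid as soon as $n$ exceeds a constant multiple of $d+t$. These are their Theorems 2.1 and 2.2, on which the rest of their theory is built.

Their proof has two stages. Restricted strong convexity first places the estimator in a small ball. Empirical process theory then linearizes the subgradient uniformly on that ball, so that it can be evaluated at the estimator. Recently, Chen *et al.* (2026) obtained a uniform linearization for a wider class of losses by more elementary means, assuming a bounded parameter set and $d\log(n)/n\to0$. Both approaches must control a discontinuous random function at a continuum of points.

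We never evaluate the subgradient at the estimator. Suppose the estimator were far from its linear approximation. Take a small step from the approximation towards the estimator, and round the result to a fixed net. At this net point the subgradient has a positive component towards the estimator, so the estimator has a strictly larger loss than the net point. This is impossible. The argument uses the subgradient only on the net, where it is an ordinary sample mean. Table 1 compares the three approaches.

TABLE 1 *Ingredients of proofs of the Bahadur representation*

| Proof | Localization of the estimator | Subgradient controlled on | Probabilistic tools |
|---|---|---|---|
| Pan & Zhou (2021) | Restricted strong convexity | A ball | Nets, McDiarmid's inequality, symmetrization, contraction, peeling, VC entropy, a maximal inequality, Adamczak's inequality |
| Chen *et al.* (2026) | Approximate strong convexity | A bounded region | Nets, Bernstein's inequality, truncation, bracketing |
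| This work | Not needed | A finite set | Nets, Bernstein's inequality |

The use of convexity here has clear precedents. The closest is Niemiro (1992), who derived Bahadur representations in fixed dimension by using convexity to extend subgradient bounds from a finite grid to a ball. We borrow the idea of a grid and dispense with the extension. Pollard (1991) and Hjort & Pollard (1993) obtained consistency and linearization together by working around the minimizer of a quadratic approximation. Their comparison of function values loses a square root when applied directly, which a comparison of subgradients avoids. Testing a solution against a monotone map at other points is the device of Minty (1962). Our contribution is to combine these ideas in the dimension-free Proposition 3.1, and to show that it suffices for the full non-asymptotic theory.

### 1.2 *Bootstrap inference for quantile regression*

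The multiplier bootstrap minimizes a randomly weighted loss. To analyze it, Pan & Zhou (2021) repeat both stages of their proof conditionally on the data. We include the weights from the start and pass to conditional statements by Markov's inequality. Working under the joint law of data and weights is a familiar device in bootstrap theory; see Ma & Kosorok (2005) and Cheng & Huang (2010). The final passage from Bahadur representations to distributional approximations is the standard Berry–Esseen argument, which Pan & Zhou also use.

### 1.3 *Notation*

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, and $\mathbb B(r)$ for the closed ball of radius $r$ about the origin of $\mathbb R^d$. For a positive definite matrix $A$, set $\|u\|_A=\|A^{1/2}u\|_2$. A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points. The symbol $\lesssim$ hides a factor depending only on the constants $K$ and $\kappa$ introduced below.

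## 2. Random design quantile regression

### 2.1 *Finite sample theory*

The data $\mathcal D_n=\{(y_i,x_i)\}_{i=1}^n$ are independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$, where, for some $\tau\in(0,1)$,
$$
y=\langle x,\beta^*\rangle+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau .
$$
As in Pan & Zhou (2021), $\Sigma=\mathbb E(xx^{\mathsf T})$ is positive definite. Let $w_1,\dots,w_n$ be iid weights, independent of $\mathcal D_n$, with $0\le w_i\le2$ and $\mathbb Ew_i=1$. We study
$$
\hat\beta^w\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\ \frac1n\sum_{i=1}^n w_i\,\rho_\tau(y_i-\langle x_i,\beta\rangle),\qquad \rho_\tau(v)=v\{\tau-I(v<0)\}.\tag{2.1}
$$
The minimum is attained because the loss is convex, piecewise linear and non-negative. Statements about distributions refer to any measurable choice of minimizer. The ordinary estimator $\hat\beta$ corresponds to $w_i\equiv1$.

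**Condition 1** (Random design). There is $K\ge1$ such that $(\mathbb E\langle u,x\rangle^{2k})^{1/2}\le k!\,(K\|u\|_\Sigma)^k$ for all $u\in\mathbb R^d$ and all integers $k\ge1$.

Pan & Zhou assume that $\mathbb P(|\langle u,x\rangle|\ge\upsilon_0\|u\|_\Sigma\,v)\le2e^{-v^2/2}$ for $v\ge0$. Integrating this tail gives $\mathbb E\langle u,x\rangle^{2k}\le2^{k+1}k!\,(\upsilon_0\|u\|_\Sigma)^{2k}$, so their assumption implies Condition 1 with $K=2\upsilon_0$. Condition 1 also admits sub-exponential designs.

**Condition 2** (Error distribution). Given $x$, the error $\varepsilon$ has a density $f_x$. There are $\underline f,L_0>0$ such that, almost surely,
$$
f_x(0)\ge\underline f\quad\text{and}\quad|f_x(v)-f_x(0)|\le L_0|v|\ \text{ for all }v\in\mathbb R .
$$

Put $\kappa=L_0/\underline f^{\,2}$, $S=\mathbb E\{f_x(0)xx^{\mathsf T}\}$ and $\zeta_i=\tau-I(\varepsilon_i\le0)$. For $t\ge0$ and $n\ge d$, define
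$$
s_t=\sqrt{\frac{d+t}n},\qquad q_t=\sqrt{\frac{d\log(n/d)+t}n},\qquad\Delta_t=\kappa s_t^2+\kappa^{1/4}s_t^{1/2}q_t .
$$
Our main result contains both the concentration bound and the Bahadur representation.

**THEOREM 2.1** Under Conditions 1 and 2, there are $c_1,c_2,c_3>0$, depending only on $K$, with the following property. If $t\ge0$ and $n\ge c_2L_0^2\underline f^{-4}(d+t)$, then with probability at least $1-e^{-t}$ every minimizer in (2.1) satisfies
$$
\|\hat\beta^w-\beta^*\|_\Sigma\le\frac{c_1}{\underline f}\sqrt{\frac{d+t}n}\tag{2.2}
$$
and
$$
\Big\|S^{1/2}(\hat\beta^w-\beta^*)-S^{-1/2}\frac1n\sum_{i=1}^nw_i\zeta_ix_i\Big\|_2\le c_3\,\underline f^{-1/2}\Delta_t .\tag{2.3}
$$

**REMARK 2.1** (Comparison of the statements). Take $w_i\equiv1$. Then (2.2) is Theorem 2.1 of Pan & Zhou (2021), with the same dependence on $(\underline f,L_0)$ in both the bound and the sample size requirement. The proof below shows that $\kappa\ge1$ and $s_t\le\min(1,q_t)$, whence
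$$
\Delta_t\le2\kappa\,\frac{(d+t)^{1/4}\{d\log(n/d)+t\}^{1/2}}{n^{3/4}} .\tag{2.4}
$$
The remainder in their Theorem 2.2 is a constant multiple of
$$
\frac{(d+t)^{1/4}(d\log n+t)^{1/2}}{n^{3/4}}+(d+\log n)^{1/2}\frac{d\log n}n+(d\log n)^{1/2}\frac tn .
$$
Thus (2.3) implies that theorem, with the last two terms removed and without assuming a bounded density. Under their own assumptions, Chen *et al.* (2026) also obtain a remainder with no term of order $d^{3/2}/n$.

**REMARK 2.2** (The first-order condition). The original proof of the Bahadur representation ends by setting $n^{-1}\sum_i\{I(y_i\le\langle x_i,\hat\beta\rangle)-\tau\}x_i$ equal to zero. This identity can fail: when $d=1$ and $x\equiv1$, it forces $n\tau$ to be an integer. The usual remedy is to bound the contribution of the observations that are fitted exactly. Our proof needs neither the identity nor the remedy.

For the normal approximation, let $n\ge2$ and set $\eta_n=(d+\log n)^{1/4}(d\log n)^{1/2}n^{-1/4}$. The next statement is Theorem 2.3 of Pan & Zhou (2021).

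**THEOREM 2.2** Under Conditions 1 and 2, every non-zero $\lambda\in\mathbb R^d$ satisfies
$$
\sup_{v\in\mathbb R}\big|\mathbb P\big(n^{1/2}\langle\lambda,\hat\beta-\beta^*\rangle\le v\big)-\Phi(v/\sigma)\big|\lesssim\eta_n,
$$
where $\sigma^2=\tau(1-\tau)\|S^{-1}\lambda\|_\Sigma^2$ and $\Phi$ is the standard normal distribution function.

### 2.2 *Multiplier bootstrap*

Let $e_1,\dots,e_n$ be independent uniform random signs, independent of $\mathcal D_n$. The bootstrap estimator $\hat\beta^\flat$ is (2.1) with $w_i=1+e_i$. Write $\mathbb P^*=\mathbb P(\cdot\mid\mathcal D_n)$.

**THEOREM 2.3** Under Conditions 1 and 2, let $t\ge0$ and $n\ge2c_2\kappa^2(d+t)$. There is an event $\mathcal E(t)$, determined by $\mathcal D_n$ and of probability at least $1-2e^{-t}$, on which the following holds. The estimator $\hat\beta$ satisfies (2.2) and (2.3) with unit weights, and with $\mathbb P^*$-probability at least $1-e^{-t}$,
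$$
\|\hat\beta^\flat-\beta^*\|_\Sigma\le2c_1\underline f^{-1}s_t\tag{2.5}
$$
and
$$
\Big\|S^{1/2}(\hat\beta^\flat-\hat\beta)-S^{-1/2}\frac1n\sum_{i=1}^ne_i\zeta_ix_i\Big\|_2\le3c_3\,\underline f^{-1/2}\Delta_t .\tag{2.6}
$$

Inequality (2.5) gives Theorem 2.4 of Pan & Zhou (2021). Inequality (2.6) with $t=\log n$ gives their Theorem 2.5, with a deterministic bound in place of a stochastic order. The last result contains their Theorem 2.6.

**THEOREM 2.4** Under Conditions 1 and 2, there is $C>0$, depending only on $(K,\kappa)$, such that for each $\lambda\in\mathbb R^d$, with probability at least $1-Cn^{-1/2}$,
$$
\sup_{v\in\mathbb R}\Big|\mathbb P\big(n^{1/2}\langle\lambda,\hat\beta-\beta^*\rangle\le v\big)-\mathbb P^*\big(n^{1/2}\langle\lambda,\hat\beta^\flat-\hat\beta\rangle\le v\big)\Big|\le C\eta_n .
$$
In particular, the left-hand side tends to zero in probability if $d^3(\log n)^2=o(n)$.

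## 3. Proofs of main results

Numerical constants are chosen for ease of checking and are far from optimal. We use the following three textbook facts, of which Theorem 2.1 needs only the first two.

**(F1)** Every subset of $\mathbb B(r)$ has a $\delta$-net with at most $(1+2r/\delta)^d$ points. To see this, take a maximal $\delta$-separated subset and compare volumes.

**(F2)** *Bernstein's inequality* (Boucheron *et al.*, 2013, Theorem 2.10). Let $X_1,\dots,X_n$ be iid with $\mathbb E|X_1|^k\le\frac{k!}2VB^{k-2}$ for all integers $k\ge2$. Then, for $h>0$,
$$
\mathbb P\Big(\frac1n\sum_{i=1}^nX_i-\mathbb EX_1>\sqrt{2Vh}+Bh\Big)\le e^{-nh}.
$$

**(F3)** *The Berry–Esseen inequality* (Feller, 1971, Section XVI.5). If $Y_1,\dots,Y_n$ are independent and centered, with total variance $B^2>0$, then
$$
\sup_v\Big|\mathbb P\Big(\sum_{i=1}^nY_i\le v\Big)-\Phi(v/B)\Big|\le6B^{-3}\sum_{i=1}^n\mathbb E|Y_i|^3 .
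$$

### 3.1 *Preliminaries*

Multiply $y$, $\varepsilon$ and all parameter vectors by $\underline f$. This turns $(\underline f,L_0,S)$ into $(1,\kappa,S/\underline f)$, and multiplies the left-hand sides of (2.2) and (2.3) by $\underline f$ and $\underline f^{1/2}$, respectively. The distances in Theorems 2.2 and 2.4 do not change. We therefore assume from now on that $\underline f=1$ and $L_0=\kappa$.

Integrating $f_x(v)\ge(f_x(0)-\kappa|v|)_+$ gives $1\ge f_x(0)^2/\kappa$. Hence
$$
1\le f_x(0)\le\kappa^{1/2},\qquad\Sigma\preceq S\preceq\kappa^{1/2}\Sigma .\tag{3.1}
$$
The conditional distribution function $F_x$ of $\varepsilon$ satisfies
$$
|F_x(v)-\tau-f_x(0)v|\le\frac{\kappa v^2}2,\qquad|F_x(v)-\tau|\le\min\Big\{1,\ \kappa^{1/2}|v|+\frac{\kappa v^2}2\Big\}\le2\kappa^{1/2}|v| .\tag{3.2}
$$
Set $z=S^{-1/2}x$. By (3.1) and Condition 1, for every unit vector $u$ and integer $k\ge1$,
$$
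\mathbb E\{f_x(0)zz^{\mathsf T}\}=I_d,\qquad\mathbb E\langle u,z\rangle^2\le1,\qquad(\mathbb E\langle u,z\rangle^{2k})^{1/2}\le k!\,K^k .\tag{3.3}
$$

In the coordinates $\theta=S^{1/2}(\beta-\beta^*)$, the loss is $Q(\theta)=n^{-1}\sum_iw_i\rho_\tau(\varepsilon_i-\langle z_i,\theta\rangle)$. Define
$$
G(\theta)=\frac1n\sum_{i=1}^nw_i\{I(\varepsilon_i\le\langle z_i,\theta\rangle)-\tau\}z_i,\qquad g=-G(0)=\frac1n\sum_{i=1}^nw_i\zeta_iz_i .
$$
The number $\tau-I(v\le0)$ is a subgradient of $\rho_\tau$ at every $v$, including $v=0$. Hence $G(\theta)$ is a subgradient of $Q$ at every $\theta$. The left-hand side of (2.3) is $\|\hat\theta-g\|_2$, where $\hat\theta$ minimizes $Q$.

The first proposition is deterministic.

**PROPOSITION 3.1** Let $Q:\mathbb R^d\to\mathbb R$ be any convex function, and let $g\in\mathbb R^d$ and $\delta>0$. Let $\mathcal N\subset\mathbb R^d$ come within distance $\delta$ of every point of the sphere with center $g$ and radius $3\delta$. Suppose that at each $\theta\in\mathcal N$ there is a subgradient $G(\theta)$ of $Q$ with
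$$
\|G(\theta)-(\theta-g)\|_2\le\delta .
$$
Then every minimizer $\hat\theta$ of $Q$ satisfies $\|\hat\theta-g\|_2\le8\delta$.

The second is Bernstein's inequality for a single vector average.

**PROPOSITION 3.2** Let $(a_i,z_i)$ be iid copies of $(a,z)$, where $z$ is as in (3.3), $|a|\le2$, and $\mathbb E(|a|\mid z)$ has $L^2$-norm at most $b$. For any $h\ge d/n$, with probability at least $1-e^{-nh}/2$,
$$
\Big\|\frac1n\sum_{i=1}^na_iz_i-\mathbb E(az)\Big\|_2\le16K\big(\sqrt{bh}+h\big).
$$

Each takes a few lines to prove; see Appendix A.

### 3.2 *Proof of Theorem 2.1*

Write $s=s_t$ and $q=q_t$, and set
$$
C_0=(8K)^4,\qquad c_2=C_0^8,\qquad r=32Ks,\qquad\delta=C_0\Delta_t .
$$
The sample size condition reads $\kappa s\le C_0^{-4}$. In particular $s\le1/2$ and $n/d\ge s^{-2}\ge4$, so $s\le q$. Since $\log v\le2v^{1/4}$, we also have $q^2\le2(d/n)^{3/4}+s^2\le3s^{3/2}$. Therefore
$$
q\le2s^{3/4},\qquad C_0s^2\le\delta\le3C_0(\kappa s)^{1/4}s\le r/8 .\tag{3.4}
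$$
By (F1), the ball $\mathbb B(2r)$ has a deterministic $\delta$-net $\mathcal N$ with
$$
|\mathcal N|\le(1+4r/\delta)^d\le(1+1/s)^d\le s^{-2d}\le(n/d)^d .
$$

STEP 1 (The linear term). Apply Proposition 3.2 with $a=w\zeta$, $b=1$ and $h=s^2$. Since $\mathbb E(az)=0$, with probability at least $1-e^{-t}/2$,
$$
\|g\|_2\le16K(s+s^2)\le r .\tag{3.5}
$$

STEP 2 (The net points). Fix $\theta\in\mathcal N$ and put $a=w\{I(\varepsilon\le\langle z,\theta\rangle)-I(\varepsilon\le0)\}$. Then
$$
G(\theta)+g=\frac1n\sum_{i=1}^na_iz_i,\qquad\mathbb E(a\mid z)=F_x(\langle z,\theta\rangle)-\tau .
$$
By (3.2), (3.3) and the Cauchy–Schwarz inequality,
$$
\|\mathbb E(az)-\theta\|_2\le\frac\kappa2\sup_{\|u\|_2=1}\mathbb E\{|\langle u,z\rangle|\langle z,\theta\rangle^2\}\le\kappa K^2\|\theta\|_2^2\le4\kappa K^2r^2=C_0\kappa s^2 .
$$
Given $z$, the variable $a$ does not change sign, so (3.2) gives $\mathbb E(|a|\mid z)\le2\kappa^{1/2}|\langle z,\theta\rangle|$. Proposition 3.2 thus applies with $b=4\kappa^{1/2}r$ and $h=q^2$. Outside an event of probability at most $(d/n)^de^{-t}/2$,
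$$
\|G(\theta)-(\theta-g)\|_2\le C_0\kappa s^2+16K\big(2\kappa^{1/4}r^{1/2}+q\big)q\le\delta .\tag{3.6}
$$
The last inequality uses $q\le2s^{1/2}$, $\kappa\ge1$ and $16K(2\sqrt{32K}+2)\le C_0$. By the union bound, (3.6) holds for all $\theta\in\mathcal N$ with probability at least $1-e^{-t}/2$.

STEP 3 (Conclusion). With probability at least $1-e^{-t}$, the conclusions of both steps hold. By (3.4) and (3.5), the sphere with center $g$ and radius $3\delta$ then lies in $\mathbb B(2r)$. Proposition 3.1 gives $\|\hat\theta-g\|_2\le8\delta$ for every minimizer, which is (2.3) with $c_3=8C_0$. Moreover,
$$
\|\hat\beta^w-\beta^*\|_\Sigma\le\|\hat\theta\|_2\le r+8\delta\le2r,
$$
which is (2.2) with $c_1=64K$. ∎

### 3.3 *Proof of Theorem 2.2*

Take $t=\log n$. If $n<2c_2\kappa^2(d+t)$, then $\eta_n\gtrsim1$ and there is nothing to prove. Otherwise Theorem 2.1 applies, and (2.4) gives $n^{1/2}\Delta_t\lesssim\eta_n$. Note also that $n^{-1/4}\lesssim\eta_n$.

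Rescale $\lambda$ so that $u=S^{-1/2}\lambda$ is a unit vector. The variables $X_i=\zeta_i\langle u,z_i\rangle$ are iid and centered, with variance $\sigma^2$ and $\mathbb EX_i^6\le36K^6$. Integrating $f_x(v)\ge(1-\kappa|v|)_+$ over each half-line gives $\min(\tau,1-\tau)\ge1/(2\kappa)$. Together with (3.1), this shows that $\sigma^2\ge\kappa^{-3/2}/4$.

For a random variable $T$, let $D(T)=\sup_v|\mathbb P(T\le v)-\Phi(v/\sigma)|$. Since $\Phi$ is 1-Lipschitz, any $T$, $W$ and $\eta>0$ satisfy
$$
D(T)\le D(W)+\mathbb P(|T-W|>\eta)+\eta/\sigma .\tag{3.7}
$$
Choose $T=n^{1/2}\langle\lambda,\hat\beta-\beta^*\rangle$, $W=n^{-1/2}\sum_iX_i$ and $\eta=c_3n^{1/2}\Delta_t$. The first term on the right is $\lesssim n^{-1/2}$ by (F3), the second is at most $1/n$ by (2.3), and the third is $\lesssim\eta_n$. ∎

### 3.4 *Proof of Theorem 2.3*

Apply Theorem 2.1 with $w_i=1+e_i$ at level $2t$, and let $\mathcal B$ be its exceptional event. By Markov's inequality,
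$$
\mathbb P\{\mathbb P^*(\mathcal B)>e^{-t}\}\le e^t\,\mathbb P(\mathcal B)\le e^{-t}.
$$
Let $\mathcal E(t)$ be the intersection of $\{\mathbb P^*(\mathcal B)\le e^{-t}\}$ with the event supplied by Theorem 2.1 for unit weights at level $t$. Its probability is at least $1-2e^{-t}$.

On $\mathcal E(t)\setminus\mathcal B$, inequality (2.5) follows from $s_{2t}\le2s_t$. Inequality (2.6) follows by subtracting the two expansions (2.3), since $\Delta_{2t}\le2\Delta_t$. ∎

### 3.5 *Proof of Theorem 2.4*

The case $\lambda=0$ is trivial. Otherwise keep the notation and reductions of Section 3.3, and put $\hat\sigma^2=n^{-1}\sum_iX_i^2$. By Chebyshev's inequality and Theorem 2.3, outside an event of probability $\lesssim n^{-1/2}$, the event $\mathcal E(\log n)$ occurs and
$$
|\hat\sigma^2/\sigma^2-1|\le\tfrac12n^{-1/4},\qquad\frac1n\sum_{i=1}^n|X_i|^3\le\mathbb E|X_1|^3+1 .
$$
Fix such data, and let $W^\flat=n^{-1/2}\sum_ie_iX_i$. The bound $|v\Phi'(v)|\le1$ implies $|\Phi(v/\hat\sigma)-\Phi(v/\sigma)|\le|\log(\hat\sigma/\sigma)|$. Hence (F3), applied under $\mathbb P^*$, gives
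$$
\sup_v|\mathbb P^*(W^\flat\le v)-\Phi(v/\sigma)|\lesssim n^{-1/2}+|\log(\hat\sigma/\sigma)|\lesssim n^{-1/4}.
$$
Now use (3.7) under $\mathbb P^*$, with $T=n^{1/2}\langle\lambda,\hat\beta^\flat-\hat\beta\rangle$, $W=W^\flat$ and $\eta=3c_3n^{1/2}\Delta_t$. By (2.6), $\mathbb P^*(|T-W|>\eta)\le1/n$, and so
$$
\sup_v|\mathbb P^*(T\le v)-\Phi(v/\sigma)|\lesssim\eta_n .
$$
Theorem 2.2 and the triangle inequality give the stated bound. Finally, $\eta_n^4=\{d^3(\log n)^2+d^2(\log n)^3\}/n$, which tends to zero when $d^3(\log n)^2=o(n)$. ∎

## A. Proofs of Propositions 3.1 and 3.2

### A.1 *Proof of Proposition 3.1*

Write $\hat\theta=g+\ell u$ with $\|u\|_2=1$ and $\ell\ge0$. We may assume $\ell>3\delta$. Let $\theta_0=g+3\delta u$, and choose $\theta\in\mathcal N$ with $\|\theta-\theta_0\|_2\le\delta$. Then $\|G(\theta)-3\delta u\|_2\le2\delta$, so $\langle G(\theta),u\rangle\ge\delta$ and $\|G(\theta)\|_2\le5\delta$. By the subgradient inequality,
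$$
0\ge Q(\hat\theta)-Q(\theta)\ge\langle G(\theta),\hat\theta-\theta_0\rangle+\langle G(\theta),\theta_0-\theta\rangle\ge(\ell-3\delta)\delta-5\delta^2 .
$$
Hence $\ell\le8\delta$. ∎

### A.2 *Proof of Proposition 3.2*

For a unit vector $u$ and $k\ge2$, the Cauchy–Schwarz inequality and (3.3) give
$$
\mathbb E|a\langle u,z\rangle|^k\le2^{k-1}\mathbb E\big\{\mathbb E(|a|\mid z)\,|\langle u,z\rangle|^k\big\}\le2^{k-1}b\,k!\,K^k=\frac{k!}2(4K^2b)(2K)^{k-2}.
$$
Let $Z=n^{-1}\sum_ia_iz_i-\mathbb E(az)$. By (F2) with $4h$ in place of $h$, we have $\langle u,Z\rangle\le8K(\sqrt{bh}+h)$ except with probability at most $e^{-4nh}$.

By (F1), the unit sphere has a $1/2$-net $\mathcal U$ with at most $5^d$ points. It satisfies $\|Z\|_2\le\max_{u\in\mathcal U}\langle u,Z\rangle+\|Z\|_2/2$, that is, $\|Z\|_2\le2\max_{u\in\mathcal U}\langle u,Z\rangle$. Since $nh\ge d$, the claimed bound fails with probability at most $5^de^{-4nh}\le(5e^{-3})^de^{-nh}\le e^{-nh}/2$. ∎
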